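\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\coim}{coim}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lc}{lc}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Xh}{\hat{X}}
\newcommand{\Yh}{\hat{Y}}
\newcommand{\Fh}{\hat{F}}
\newcommand{\At}{\tilde{A}}
\newcommand{\Mc}{M_{\mathrm{c}}}
\newcommand{\Mn}{M_{\mathrm{n}}}
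\newcommand{\D}{\mathrm{D}}
\newcommand{\pd}[1]{\lvert #1\rvert_{\dagger}}

\title{Singular Woodbury and Pseudo-Determinant Identities\\ for Arbitrary Square Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ameli and Shadden obtained the pseudo-determinant of the singular Woodbury matrix $M=A^\dagger-A^\dagger X(Y^*A^\dagger X)^\dagger Y^*A^\dagger$ when $A$ is an EP matrix, $M$ has index one, and a further kernel condition holds. We prove a closed-form identity that contains theirs and is valid for every square $A$ and all $X$ and $Y$. We also extend their inversion identity to every index. The same method gives a pseudo-determinant lemma for $A+XBY^*$ without any restriction on the matrices, including the case of higher index recently left open by Vrabel. Finally, for each instance, we determine exactly how many matrix-vector products are needed beyond the data of the original identity. These data suffice by themselves if and only if $M$ has index at most one or $M^2=0$.
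\end{abstract}

\noindent\textbf{Keywords.} Matrix Determinant Lemma, Pseudo-Determinant, Outer Inverse, Drazin Inverse, Block Toeplitz Matrix

\section{Introduction}

For invertible $A$ and $B$, the matrix determinant lemma and the Woodbury identity reduce the determinant and the inverse of $A+XBY^*$ to those of the smaller matrix $B^{-1}+Y^*A^{-1}X$. Setting $B^{-1}=0$ in the Woodbury identity, and replacing inverses by Moore--Penrose inverses, leads to
\begin{equation}\label{eq:M}
M:=A^\dagger-A^\dagger XF^\dagger Y^*A^\dagger,\qquad F:=Y^*A^\dagger X .
\end{equation}
This matrix was studied by \citet{AS}, who were motivated by the likelihood function of Gaussian process regression. Their Theorem 15 is a determinant lemma for $M$. Let $\pd{\cdot}$ denote the product of the non-zero eigenvalues, and let $\Xh$ and $\Yh$ be matrices of equal size whose columns span the kernel and the cokernel of $M$. Then
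\begin{equation}\label{eq:AS}
\pd{M}=\frac{\pd{\Yh^*AA^\dagger\Xh}}{\pd{A}\,\pd{\Yh^*A^\dagger\Xh}},
\end{equation}
provided that
\begin{enumerate}
\item[(H1)] $A$ is EP, that is, $\im(A)=\im(A^*)$;
\item[(H2)] $\ind(M)=1$;
\item[(H3)] $\ker(AA^\dagger\Xh)\cap\coim(AA^\dagger\Yh)=\{0\}$.
\end{enumerate}
Their inversion identity for $M$ (Theorem 11 there) also requires (H2).

Related results have appeared since. \citet{Ked} treated \eqref{eq:M} as a generalized Wedderburn rank reduction and found its rank, kernel, and image in full generality. For the sum $A+XBY^*$ with singular $A$, \citet{EN} gave an inverse and a determinant formula when the ranks of the two terms are complementary and the sum is invertible, a setting close to that of \citet{Rie}. \citet[Theorem 9]{Vra} gave a pseudo-determinant lemma when $A$ has index one and the update does not interact with the kernel of $A$. In Remark 10 of that paper, the case of higher index is left for future work.

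Each of these determinant formulas excludes Jordan blocks of size greater than one at the eigenvalue zero. Here we allow an arbitrary Jordan structure. Our results are the following.
\begin{itemize}
\item We remove (H1), (H2), and (H3) together. Theorem \ref{thm:main} gives $\pd{M}$, including its phase, in closed form for every square $A$ and all $X$ and $Y$. The numerator of \eqref{eq:AS} acquires a correction built from the matrices $\Yh^*A^j\Xh$, and a rank test shows when enough of them have been used.
\item We extend the inversion identity to every index and obtain the Drazin inverse of $M$ (Theorem \ref{thm:inverse}).
\end{itemize}
We then give an application and show that the correction cannot be avoided.
\begin{itemize}
\item We obtain $\pd{A+XBY^*}$ for arbitrary matrices (Theorem \ref{thm:update}).
\item We prove that, on each instance, the least number of matrix-vector products needed to find $\pd{M}$ from the data in \eqref{eq:AS} is $\min\{\nu,\rank(M^2)\}$, where $\nu$ is the rank of the nilpotent part of $M$ (Theorem \ref{thm:cost}).
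\end{itemize}

Some of our tools come from linear systems theory. Block Toeplitz matrices are the classical means of describing the local structure of an analytic matrix function and of its inverse \citep{SM,VDV,AHH}. The deflation that we use is a form of the structure algorithm of \citet{Sil}, and the unitary factor that it produces is known in control theory as an all-pass interactor \citep{SLI}. \citet{KM} derived such an interactor from the Moore--Penrose inverse of a block Toeplitz matrix. Proposition \ref{prop:lc} below is a variant of that idea, normalized so that it returns the leading coefficient of a determinant.

Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:main} states the identities. Section \ref{sec:app} treats low-rank updates. Section \ref{sec:cost} gives an algorithm and the lower bound, and Section \ref{sec:concl} concludes. The proofs for Sections \ref{sec:main} and \ref{sec:cost} are in Appendix \ref{sec:proofs}.

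\section{Preliminaries}\label{sec:prelim}

All matrices are complex. We write $\coker(S)=\ker(S^*)$ and $\coim(S)=\im(S^*)$, and $P_\W$ is the orthogonal projector onto a subspace $\W$. The determinant is denoted by $|S|$. The determinant of an empty matrix and the pseudo-determinant of a nilpotent matrix are $1$. See \citet{BG} for generalized inverses and \citet{Kni} for pseudo-determinants.

The index $d=\ind(S)$ of a square matrix is the least $d\ge0$ with $\rank(S^{d+1})=\rank(S^d)$. The Drazin inverse $S^\D$ inverts $S$ on $\im(S^d)$ and vanishes on $\ker(S^d)$. Thus $SS^\D$ is the projector onto the first of these spaces along the second. Expanding separately on the two spaces gives, for small $\lambda\ne0$,
\begin{equation}\label{eq:resolvent}
(\lambda I+S)^{-1}=\sum_{j=0}^{d-1}\lambda^{-j-1}(-S)^j(I-SS^\D)+\sum_{j\ge0}(-\lambda)^j(S^\D)^{j+1}.
\end{equation}
This remains true for any $d\ge\ind(S)$.

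If $f\not\equiv0$ is meromorphic near $0$, let $\lc f$ be its first non-zero Laurent coefficient. The map $\lc$ is multiplicative, and
\begin{equation}\label{eq:lc}
\pd{S}=\lc|\lambda I+S|.
\end{equation}
We also use $\pd{SR}=\pd{RS}$, and the identity $(USV^*)^\dagger=VS^\dagger U^*$ for $U$ and $V$ with orthonormal columns.

Our identities are stated in terms of the following construction. Given matrices $T_0,T_1,\dots$ of a common size and $\ell\ge1$, set
\begin{equation}\label{eq:toeplitz}
\TT_\ell:=\begin{bmatrix}T_0&T_1&\cdots&T_{\ell-1}\\&T_0&\ddots&\vdots\\&&\ddots&T_1\\&&&T_0\end{bmatrix},
\qquad \Pi_\ell:=I-\TT_\ell^\dagger\TT_\ell ,
\end{equation}
so that $\Pi_\ell$ is the orthogonal projector onto $\ker(\TT_\ell)$. Define
\begin{equation}\label{eq:Gamma}
\Gamma_\ell:=T_0+\begin{bmatrix}T_1&\cdots&T_\ell\end{bmatrix}\Pi_\ell\begin{bmatrix}I\\\vdots\\I\end{bmatrix}.
\end{equation}
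For $\ell=0$, the matrices $\TT_0$ and $\Pi_0$ are empty. Every $\Gamma_\ell$ has the size of $T_0$, and the first two are
\[
\Gamma_0=T_0,\qquad \Gamma_1=T_0+T_1(I-T_0^\dagger T_0).
\]

\section{Main Results}\label{sec:main}

In this section, $A\in\C^{n\times n}$, $X\in\C^{n\times p}$, and $Y\in\C^{n\times q}$ are arbitrary, and $M$ and $F$ are given by \eqref{eq:M}. The core and nilpotent parts of $M$ are $\Mc:=M^2M^\D$ and $\Mn:=M-\Mc$. We put
\[
\sigma:=\max\{\ind(M)-1,\,0\},\qquad \nu:=\rank(\Mn).
\]

Fix any subspace $\W\supseteq\im(A)+\im(A^*)$. The smallest choice gives the smallest matrices below, but $\W=\C^n$ is also allowed. The spaces $\W\cap\ker(A)$ and $\W\cap\coker(A)$ both have dimension $\dim(\W)-\rank(A)$. Let the columns of $K$ and $L$ be orthonormal bases of these two spaces, respectively, and define
\begin{equation}\label{eq:At}
\At:=A+LK^*.
\end{equation}
If $A$ is EP and $\W=\im(A)$, then $K$ and $L$ are empty and $\At=A$.

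We call a pair of matrices $(\Xh,\Yh)$ \emph{admissible} if
\[
\im(\Xh)=\W\cap\ker(M),\qquad \im(\Yh)=\W\cap\coker(M).
\]
Both spaces have dimension $k:=\dim(\W)-\rank(M)$. The two matrices may be rank-deficient and may have different numbers of columns. We fix an admissible pair and set
\begin{equation}\label{eq:moments}
\Fh:=\Yh^*\At^\dagger\Xh,\qquad T_j:=\Yh^*(-A)^j\Xh\quad(j\ge0).
\end{equation}
The matrices $\TT_\ell$, $\Pi_\ell$, and $\Gamma_\ell$ are formed from this sequence.

\subsection{Kernels of the Powers of $M$}\label{sec:kernels}

An admissible pair can be written down directly from $A$, $X$, and $Y$. In the next lemma, the identity $MAM=M$ is from \citet[Proposition 8]{AS}, and part (b) is an adaptation of \citet[Theorem 5.1 and Lemma 5.6]{Ked}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] The matrix $\At$ is EP with image $\W$, and $\At^\dagger=A^\dagger+KL^*$. Moreover, $MAM=M\At M=M$.
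\item[(b)] The pair $\Xh=[AA^\dagger XF^*,\ L]$, $\Yh=[A^\dagger AYF,\ K]$ is admissible.
\item[(c)] If $F$ is square and non-singular, then the pair
\begin{equation}\label{eq:regularpair}
\Xh=[AA^\dagger X,\ L],\qquad \Yh=[A^\dagger AY,\ K]
\end{equation}
is admissible, both matrices have full column rank, and $\Fh=\diag(F,I)$.
\end{enumerate}
\end{lemma}

For $\ell\ge0$, define the matrices of equal size
\begin{align*}
X_\ell&:=\big[\,\Xh,\ \ [-A\Xh,\dots,(-A)^\ell\Xh]\,\Pi_\ell\,\big],\\
X'_\ell&:=\big[\,0,\ \ -[\Xh,\dots,(-A)^{\ell-1}\Xh]\,\Pi_\ell\,\big].
\end{align*}
In particular, $X_0=\Xh$ and $X_0'=0$. Let $Y_\ell$ be defined in the same way as $X_\ell$, with $(A^*,\Yh,\Xh)$ in place of $(A,\Xh,\Yh)$, so that $T_j^*$ takes the place of $T_j$.

\begin{proposition}\label{prop:kernels}
For every $\ell\ge0$,
\[
\im(X_\ell)=\W\cap\ker(M^{\ell+1}),\qquad \im(Y_\ell)=\W\cap\coker(M^{\ell+1}),\qquad MX_\ell=X'_\ell ,
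\]
and $\rank(M^{\ell+1})=\rank(M)-\ell k+\rank(\TT_\ell)$.
\end{proposition}

Hence the ranks of the matrices $\TT_\ell$ determine all Jordan blocks of $M$ at zero.

\subsection{Generalized Inverse Identities}\label{sec:inverse}

With $X_\ell$ and $Y_\ell$ in place of $\Xh$ and $\Yh$, the singular Woodbury identity extends to every index. One new term appears, which is the nilpotent part of $M$.

\begin{theorem}\label{thm:inverse}
Let $\ell\ge\sigma$, and define
\[
P:=P_\W-X_\ell(Y_\ell^*X_\ell)^\dagger Y_\ell^*,\qquad N:=I-P+AP.
\]
Then $N$ is non-singular and
\begin{equation}\label{eq:inverse}
M=PN^{-1}+X'_\ell(Y_\ell^*X_\ell)^\dagger Y_\ell^*.
\end{equation}
Furthermore, $P=MM^\D$, $M^\D=PAP$, and $\pd{M}=|N|^{-1}$.
\end{theorem}

\begin{remark}
If $\ind(M)=1$, take $\ell=0$ and $\W=\C^n$. The last term of \eqref{eq:inverse} then vanishes, and we recover Theorem 11 of \citet{AS} and the relation $\pd{M}=|N|^{-1}$ of their Proposition 16.
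\end{remark}

\subsection{Pseudo-Determinant Identities}\label{sec:pdet}

The matrix $N$ has order $n$, whereas a determinant lemma should reduce $\pd{M}$ to a determinant of order $k$. We make this reduction in two steps. The first concerns the whole characteristic polynomial.

\begin{proposition}\label{prop:char}
Suppose that $\Xh$ and $\Yh$ have full column rank, and let
\[
T(\lambda):=\Yh^*(I+\lambda A)^{-1}\Xh=\sum_{j\ge0}T_j\lambda^j .
\]
Then $\Fh$ is non-singular and
\begin{equation}\label{eq:char}
\pd{\At}\,|\Fh|\,|\lambda I+M|=\lambda^{\,n-\rank(M)}\,|I+\lambda A|\,|T(\lambda)|.
\end{equation}
At $\lambda=0$, the function $|T(\lambda)|$ has a zero of order $\nu$, and $T(\lambda)^{-1}$ has a pole of order $\sigma$.
\end{proposition}

Here order $0$ means that there is no zero or no pole. When $\sigma>0$, the matrix $T_0$ is singular. The second step extracts the leading coefficient of $|T(\lambda)|$ without expanding the determinant. It applies to any analytic matrix function.

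\begin{proposition}\label{prop:lc}
Let $T(\lambda)=\sum_{j\ge0}T_j\lambda^j$ be a square matrix function, analytic near $0$, with $|T(\lambda)|\not\equiv0$. Let $s\ge0$ be the order of the pole of $T(\lambda)^{-1}$ at $0$, and form $\Gamma_\ell$ by \eqref{eq:Gamma}. Then
\[
|\Gamma_\ell|=\begin{cases}0,&\ell<s,\\ \lc|T(\lambda)|,&\ell\ge s.\end{cases}
\]
\end{proposition}

These two propositions lead to our main theorem.

\begin{theorem}\label{thm:main}
Let $A\in\C^{n\times n}$, $X\in\C^{n\times p}$, and $Y\in\C^{n\times q}$ be arbitrary, let $(\Xh,\Yh)$ be any admissible pair, and let $\ell\ge0$. Then $\rank(\Gamma_\ell)=\rank(\Fh)$ if and only if $\ell\ge\ind(M)-1$. For every such $\ell$,
\begin{equation}\label{eq:main}
\pd{M}=\frac{\pd{\Gamma_\ell\,\Fh^\dagger}}{\pd{\At}}.
\end{equation}
\end{theorem}

The index of $M$ need not be known in advance, since one can increase $\ell$ until the two ranks agree. With the pair in Lemma \ref{lem:basic}(b), the right-hand side of \eqref{eq:main} is computed from $A$, $X$, and $Y$ without forming $M$. It can also be written as a quotient of the form \eqref{eq:AS}.

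\begin{corollary}\label{cor:ratio}
Let $\ell\ge\sigma$.
\begin{enumerate}
\item[(a)] If $\Xh$ and $\Yh$ have the same number of columns and $\ker(\Xh)\cap\coim(\Yh)=\{0\}$, then
\begin{equation}\label{eq:ratio}
\pd{M}=\frac{\pd{\Gamma_\ell}}{\pd{\At}\,\pd{\Fh}}.
\end{equation}
\item[(b)] If $F$ is square and non-singular, and the pair is given by \eqref{eq:regularpair}, then
\begin{equation}\label{eq:regular}
\pd{M}=\frac{|\Gamma_\ell|}{\pd{\At}\,|F|}.
\end{equation}
\item[(c)] For every square $A$, we have $\pd{A^\dagger}=|\Gamma_\ell|/\pd{A+LK^*}$, where now $T_j=K^*(-A)^jL$ and $\ell\ge\max\{\ind(A^\dagger)-1,0\}$.
\end{enumerate}
\end{corollary}

\begin{remark}
Suppose (H1) and (H2) hold. Take $\W=\im(A)$ and $\ell=0$, and multiply the matrices $\Xh$ and $\Yh$ of \eqref{eq:AS} on the left by $AA^\dagger$ to obtain an admissible pair. In the notation of \eqref{eq:AS}, identity \eqref{eq:main} becomes
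\[
\pd{M}=\pd{\Yh^*AA^\dagger\Xh\,(\Yh^*A^\dagger\Xh)^\dagger}\,\big/\,\pd{A}.
\]
If (H3) also holds, then \eqref{eq:ratio} is exactly \eqref{eq:AS}. Without (H3), the quotient form can fail. For $A=\diag(2,1)$ and $X=Y=e_1$, we have $M=\diag(0,1)$, but \eqref{eq:AS} gives $1/2$ for $\Xh=[e_1,0]$ and $\Yh=[0,e_1]$.
\end{remark}

Hypothesis (H1) cannot be weakened either, unless the formula is changed.

\begin{proposition}\label{prop:EP}
Fix $A\in\C^{n\times n}$. If \eqref{eq:AS} holds for all $X$, $Y$, $\Xh$, and $\Yh$ as in the introduction that satisfy (H2) and (H3), then $A$ is EP.
\end{proposition}

The corresponding question for (H2) is answered in Section \ref{sec:cost}. In the following example, both (H1) and (H2) fail.

\begin{example}
Let $n=4$, $Ae_i=e_{i+1}$ for $i\le3$, and $Ae_4=0$. Let $X=e_2+2e_3$ and $Y=e_1+e_2$. Then $A^\dagger=A^*$, $F=3$, and $\W=\C^4$. With $K=e_4$ and $L=e_1$, we have $|\At|=-1$. The pair \eqref{eq:regularpair} gives
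\[
T_0=\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad
T_1=-\begin{bmatrix}0&1\\2&0\end{bmatrix},\qquad
\Gamma_1=\begin{bmatrix}3/2&1/2\\-1&1\end{bmatrix}.
\]
Since $|\Gamma_0|=0$ and $|\Gamma_1|=2$, we conclude that $\ind(M)=2$ and $\pd{M}=-2/3$. Indeed,
\[
M=\frac13\begin{bmatrix}0&2&-1&0\\0&-2&1&0\\0&0&0&3\\0&0&0&0\end{bmatrix}.
\]
For the same pair, the right-hand side of \eqref{eq:AS} is $1/3$.
\end{example}

\section{Applications to Low-Rank Updates}\label{sec:app}

Proposition \ref{prop:lc} also applies when $B$ is finite. We first treat a general update and then specialize to covariance matrices.

\subsection{A Pseudo-Determinant Lemma}

\begin{theorem}\label{thm:update}
Let $A\in\C^{n\times n}$, $X\in\C^{n\times p}$, $B\in\C^{p\times q}$, and $Y\in\C^{n\times q}$ be arbitrary, and let $d\ge\ind(A)$. Form $\Gamma_\ell$ by \eqref{eq:Gamma} from the $p\times p$ matrices
\[
T_j:=\begin{cases}
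BY^*(-A)^{d-1-j}(I-AA^\D)X,&0\le j<d,\\
I+BY^*A^\D X,&j=d,\\
(-1)^{j-d}BY^*(A^\D)^{j-d+1}X,&j>d.
\end{cases}
\]
Then $\Gamma_\ell$ is non-singular for all $\ell\ge d+\ind(A+XBY^*)$. For every $\ell$ such that $\Gamma_\ell$ is non-singular,
\begin{equation}\label{eq:update}
\pd{A+XBY^*}=\pd{A}\,|\Gamma_\ell|.
\end{equation}
\end{theorem}

\begin{proof}
Put $H:=A+XBY^*$. By \eqref{eq:resolvent}, the $T_j$ are the Taylor coefficients of
\[
T(\lambda):=\lambda^d\big(I+BY^*(\lambda I+A)^{-1}X\big).
\]
For small $\lambda\ne0$, the classical determinant lemma and Woodbury identity give
\[
|\lambda I+H|=\lambda^{-dp}\,|\lambda I+A|\,|T(\lambda)|,\qquad
T(\lambda)^{-1}=\lambda^{-d}\big(I-BY^*(\lambda I+H)^{-1}X\big).
\]
The first equation and \eqref{eq:lc} give $\pd{H}=\pd{A}\lc|T(\lambda)|$. The second equation and \eqref{eq:resolvent} show that $T(\lambda)^{-1}$ has a pole of order at most $d+\ind(H)$. Both claims now follow from Proposition \ref{prop:lc}.
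\end{proof}

\begin{remark}
Suppose $BY^*A^j(I-AA^\D)X=0$ for $0\le j<d$. Then $\TT_d=0$ and $\Gamma_d=T_d$, so
\[
\pd{A+XBY^*}=\pd{A}\,|I+BY^*A^\D X|
\]
whenever the last determinant is non-zero. \citet[Theorem 9]{Vra} states this formula for $\ind(A)=1$, $B=I$, $(I-AA^\D)X=0$, and $Y^*(I-AA^\D)=0$. The determinant must be assumed non-zero there too, since a pseudo-determinant never vanishes. When it is zero, \eqref{eq:update} applies with a larger $\ell$.
\end{remark}

\subsection{Gaussian Processes with Singular Covariance}

Consider a Gaussian process model with a positive semi-definite covariance matrix $\Sigma$, a design matrix $X$, and a normal prior with positive-definite covariance $B$ on the regression coefficients. The normalizing constant of the marginal likelihood involves $\pd{\Sigma+XBX^*}$. We apply Theorem \ref{thm:update} with $d=1$ and $\Sigma^\D=\Sigma^\dagger$. Writing $R:=X^*(I-\Sigma\Sigma^\dagger)X$, we have $T_0=BR$ and $\Pi_1=I-R^\dagger R$, so
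\[
B^{-1}\Gamma_1=R+(B^{-1}+X^*\Sigma^\dagger X)(I-R^\dagger R).
\]
With respect to $\im(R)\oplus\ker(R)$, this matrix is block triangular with positive-definite diagonal blocks. Hence $\ell=1$ suffices, and
\[
\pd{\Sigma+XBX^*}=\pd{\Sigma}\,|B|\,\big|R+(B^{-1}+X^*\Sigma^\dagger X)(I-R^\dagger R)\big|,
\]
whatever the rank of $X$ and the position of its columns relative to $\im(\Sigma)$.

\section{Computational Analysis}\label{sec:cost}

We now determine how much information about $A$ is needed to find $\pd{M}$. We work in exact arithmetic. Call a triple $(A,X,Y)$ \emph{regular} if $F$ is square and non-singular, possibly empty. Every matrix \eqref{eq:M} comes from a regular triple with the same $A$. Indeed, if $F=U\Lambda V^*$ is a compact singular value decomposition, then replacing $X$ and $Y$ by $XV$ and $YU$ does not change $M$.

Take $\W=\im(A)+\im(A^*)$. The \emph{base data} of a regular triple are
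\begin{equation}\label{eq:data}
X,\quad Y,\quad AA^\dagger,\quad A^\dagger A,\quad K,\quad L,\quad \pd{\At},\quad A^\dagger X,\quad Y^*A^\dagger .
\end{equation}
When $A$ is EP, they suffice to evaluate the right-hand side of \eqref{eq:AS}. A \emph{query} returns one of the products $Aw$, $A^*w$, $A^\dagger w$, or $(A^\dagger)^*w$ for a chosen vector $w$. This is the matrix-vector model \citep[see, e.g.,][]{SWYZ}, extended to allow least-squares solves. A \emph{correct procedure} is a deterministic procedure that receives \eqref{eq:data}, makes queries adaptively, and returns $\pd{M}$ for every regular triple. Its other computations are unrestricted.

The following procedure evaluates \eqref{eq:regular} without forming a block Toeplitz matrix.

\begin{algo}[Computing $\pd{M}$ for a regular triple]\label{alg}
\leavevmode
\begin{enumerate}
\item Form $\Xh$ and $\Yh$ by \eqref{eq:regularpair}, and set $Z\gets\Xh$.
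\item While $\Yh^*Z$ is singular, let the columns of $V$ be an orthonormal basis of $\ker(\Yh^*Z)$, and set
\[
Z\gets Z-(ZV+AZV)V^*.
\]
\item Return $|\Yh^*Z|\,/\,(\pd{\At}\,|F|)$.
\end{enumerate}
\end{algo}

Each pass through the loop takes one query per column of $V$ and $\mathcal{O}(nk^2)$ further operations.

\begin{theorem}\label{thm:cost}
\begin{enumerate}
\item[(a)] Algorithm \ref{alg} is correct and makes exactly $\nu$ queries. There is also a correct procedure that makes exactly $\rank(M^2)$ queries.
\item[(b)] On each regular triple, every correct procedure makes at least $\min\{\nu,\rank(M^2)\}$ queries.
\item[(c)] Given a regular triple, all regular triples with the same base data have the same value of $\pd{M}$ if and only if $\ind(M)\le1$ or $M^2=0$.
\end{enumerate}
\end{theorem}

The bound in (b) holds on every instance, and not only in the worst case. Part (c) shows that, apart from the case $M^2=0$, a formula using only the data of \eqref{eq:AS} cannot go beyond index one.

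\begin{remark}
We have $\rank(M^2)=\rank(\Mc)+\nu-\dim(\im(M)\cap\ker(M))$, and the last dimension is at most $k$. Thus Algorithm \ref{alg} makes the least possible number of queries whenever $M$ has at least $k$ non-zero eigenvalues, counted with multiplicity.
\end{remark}

\section{Conclusion}\label{sec:concl}

The inversion and pseudo-determinant identities for the singular Woodbury matrix extend to every square $A$ and all $X$ and $Y$. The completion $\At$ removes the EP hypothesis, the matrix $\Gamma_\ell$ removes the index hypothesis, and the product $\Gamma_\ell\Fh^\dagger$ removes the kernel condition. The same construction gives the pseudo-determinant of an arbitrary low-rank update. We also determined the exact number of additional matrix-vector products that each instance requires. Since the pseudo-determinant is discontinuous, a floating-point implementation must make numerical rank decisions, which we have not analyzed.

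\appendix
\section{Proofs}\label{sec:proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Proofs of Section \ref{sec:kernels}}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(a) We have the orthogonal decompositions
\[
\W=\im(A^*)\oplus\im(K)=\im(A)\oplus\im(L).
\]
The matrix $\At$ vanishes on $\W^\perp$. It maps $\im(A^*)$ bijectively onto $\im(A)$ by $A$, and $\im(K)$ bijectively onto $\im(L)$ by $LK^*$. This proves the claims about $\At$ and $\At^\dagger$.

Let $E:=A^\dagger XF^\dagger Y^*A^\dagger$. From $A^\dagger AA^\dagger=A^\dagger$ and $F^\dagger FF^\dagger=F^\dagger$ we get $A^\dagger AE=EAA^\dagger=EAE=E$. Since $M=A^\dagger-E$, it follows that $MAM=M$. Also, $A^\dagger L=0$ gives $ML=0$, so $M\At M=M$.

(b) The matrix $M$ vanishes on $\coker(A)=\ker(A^\dagger)$, and $MXF^*=A^\dagger X(I-F^\dagger F)F^*=0$. Conversely, if $Mv=0$, then $v-XF^\dagger Y^*A^\dagger v\in\ker(A^\dagger)$. Since $\im(F^\dagger)=\im(F^*)$, we obtain
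\[
\ker(M)=\im(XF^*)+\coker(A)=\im(AA^\dagger XF^*)+\coker(A).
\]
The space $\im(AA^\dagger XF^*)$ lies in $\W$, so intersecting with $\W$ gives the claim for $\Xh$. The claim for $\Yh$ follows because $M^*$ is the matrix \eqref{eq:M} of the triple $(A^*,Y,X)$.

(c) Removing the non-singular factors $F^*$ and $F$ does not change the column spaces. The formula for $\At^\dagger$, together with $AK=0$, $L^*A=0$, $A^\dagger L=0$, and $K^*A^\dagger=0$, gives $\Fh=\diag(F,I)$. As $\Fh$ is non-singular, $\Xh$ and $\Yh$ have full column rank.
\end{proof}

\paragraph{Restriction to $\W$.}
The matrices $A$, $\At$, $\At^\dagger$, $M$, and their adjoints map into $\W$ and vanish on $\W^\perp$. The columns of $\Xh$ and $\Yh$ lie in $\W$. If we restrict these matrices to $\W$ and use an orthonormal basis there, then $T_j$, $\Fh$, $\sigma$, $\nu$, $\pd{M}$, $\pd{\At}$, and the ranks of the positive powers of $M$ do not change. The restricted matrices satisfy
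\begin{equation}\label{eq:reduced}
MAM=M\At M=M,\qquad \At\text{ is non-singular},\qquad \im(\Xh)=\ker(M),\qquad \ker(\Yh^*)=\im(M).
\end{equation}
The proofs of Propositions \ref{prop:kernels} and \ref{prop:char} use only \eqref{eq:reduced}.

\begin{proof}[Proof of Proposition \ref{prop:kernels}]
Restrict to $\W$. From $MAM=M$, we have $MAx=x$ for $x\in\im(M)$, and $x-AMx\in\ker(M)$ for every $x$.

Given vectors $v_0,\dots,v_\ell$, define $x_{\ell+1}:=0$ and
\begin{equation}\label{eq:chain}
x_i:=\Xh v_i-Ax_{i+1}=\sum_{j=i}^{\ell}(-A)^{j-i}\Xh v_j,\qquad 0\le i\le\ell.
\end{equation}
Let $v$ be the column formed by stacking $v_1,\dots,v_\ell$. The $i$th block of $\TT_\ell v$ is $\Yh^*x_i$. Hence $v\in\ker(\TT_\ell)$ if and only if $x_1,\dots,x_\ell\in\im(M)$. The image of $X_\ell$ consists exactly of the vectors $x_0$ obtained from such a $v$ and an arbitrary $v_0$.

For these vectors, applying $M$ to \eqref{eq:chain} gives $Mx_i=-x_{i+1}$ for $0\le i\le\ell$. Thus $M^{\ell+1}x_0=0$, and the relation $Mx_0=-x_1$ is the identity $MX_\ell=X_\ell'$.

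Conversely, suppose $M^{\ell+1}x=0$, and put $x_i:=(-M)^ix$. Then $x_i+Ax_{i+1}=(I-AM)x_i$ lies in $\ker(M)$, so it equals $\Xh v_i$ for some $v_i$. Therefore \eqref{eq:chain} holds with $x_1,\dots,x_\ell\in\im(M)$, and $x\in\im(X_\ell)$. The statement for $Y_\ell$ follows by the same argument for $M^*$ and $A^*$.

For the rank formula, we may assume that $\Xh$ and $\Yh$ have $k$ columns. Indeed, multiplying them on the right by matrices of full row rank does not change $\rank(\TT_\ell)$. The map $(v_0,v)\mapsto x_0$ is then injective on $\C^k\oplus\ker(\TT_\ell)$, because $x_0=0$ forces every $x_i$, and hence every $\Xh v_i$, to vanish. Consequently, $\dim\ker(M^{\ell+1})=k+\ell k-\rank(\TT_\ell)$, while $\dim\ker(M)=k$.
\end{proof}

\subsection{Proofs of Section \ref{sec:inverse}}

\begin{proof}[Proof of Theorem \ref{thm:inverse}]
Since $\ell+1\ge\ind(M)$, Proposition \ref{prop:kernels} gives
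\[
\C^n=\im(X_\ell)\oplus\W^\perp\oplus\im(M^{\ell+1}).
\]
The first two summands add up to $\ker(M^{\ell+1})$, and the last two add up to $\ker(Y_\ell^*)$. Write $X_\ell=X_\circ V^*$ and $Y_\ell=Y_\circ U^*$, where $X_\circ$ and $Y_\circ$ have full column rank and $U$ and $V$ have orthonormal columns. As $\im(X_\circ)$ and $\ker(Y_\circ^*)$ are complementary, $Y_\circ^*X_\circ$ is non-singular. Therefore
\[
Q:=X_\ell(Y_\ell^*X_\ell)^\dagger Y_\ell^*=X_\circ(Y_\circ^*X_\circ)^{-1}Y_\circ^*
\]
is the projector onto $\im(X_\ell)$ along $\ker(Y_\ell^*)$. It follows that $P=P_\W-Q$ vanishes on the first two summands and is the identity on the third. Thus $P=MM^\D$, and
\[
PAP=M^\D(MAM)M^\D=M^\D MM^\D=M^\D.
\]

With respect to $\ker(P)\oplus\im(P)$, the matrix $N$ is block triangular. Its diagonal blocks are the identity and the restriction of $PAP=M^\D$ to $\im(P)$. Hence $|N|=\pd{M}^{-1}\ne0$. Next,
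\[
\Mc N=MP(I-P+AP)=M(PAP)=P,
\]
so $\Mc=PN^{-1}$. Finally, $MP_\W=M$ gives $\Mn=M(I-P)=MQ$. Together with $MX_\ell=X'_\ell$, this proves \eqref{eq:inverse}.
\end{proof}

\subsection{Proofs of Section \ref{sec:pdet}}

The identities \eqref{eq:jacobi} and \eqref{eq:khatri} below are forms of Jacobi's complementary minor identity and of a lemma of \citet{Kha}. We include their short proofs.

\begin{proof}[Proof of Proposition \ref{prop:char}]
Restriction to $\W$ divides both sides of \eqref{eq:char} by $\lambda^{n-\dim(\W)}$. We may thus assume \eqref{eq:reduced} and $n-\rank(M)=k$. Let $M=UV^*$ be a full-rank factorization. By \eqref{eq:reduced},
\[
V^*\Xh=0,\qquad \Yh^*U=0,\qquad V^*AU=V^*\At U=I,
\]
and the square matrices $[\Yh,U]$ and $[\Xh,V]$ are non-singular.

\emph{Step (i).} For any non-singular $S$,
\begin{equation}\label{eq:blocks}
[\Yh,U]^*[S^{-1}\Xh,U]=\begin{bmatrix}\Yh^*S^{-1}\Xh&0\\U^*S^{-1}\Xh&U^*U\end{bmatrix},\qquad
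[\Xh,V]^*[\Xh,SU]=\begin{bmatrix}\Xh^*\Xh&\Xh^*SU\\0&V^*SU\end{bmatrix}.
\end{equation}
Since $[\Xh,SU]=S[S^{-1}\Xh,U]$, taking determinants gives
\begin{equation}\label{eq:jacobi}
|S|\,|\Yh^*S^{-1}\Xh|=\beta\,|V^*SU|,
\end{equation}
where $\beta\ne0$ does not depend on $S$. The choice $S=\At$ shows that $\beta=|\At|\,|\Fh|$, so $\Fh$ is non-singular. For $S=I+\lambda A$, we have
\[
|V^*SU|=|\lambda I+V^*U|=\lambda^{-k}|\lambda I+M|.
\]
This proves \eqref{eq:char}. The zero of $|\lambda I+M|$ at $0$ has order $n-\rank(\Mc)$. Hence the zero of $|T(\lambda)|$ has order $\rank(M)-\rank(\Mc)=\nu$.

\emph{Step (ii).} Let $S=I+\lambda A$ with small $\lambda\ne0$. Then $V^*SU$ and $T(\lambda)$ are non-singular, and so is $[\Xh,SU]$ by \eqref{eq:blocks}. We have
\begin{equation}\label{eq:khatri}
U(V^*SU)^{-1}V^*=S^{-1}-S^{-1}\Xh\,T(\lambda)^{-1}\Yh^*S^{-1},
\end{equation}
because both sides annihilate $\Xh$ and map $SU$ to $U$. The left-hand side equals $U(\lambda I+V^*U)^{-1}V^*=M(\lambda I+M)^{-1}$. Therefore
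\[
\Xh\,T(\lambda)^{-1}\Yh^*=S-SM(\lambda I+M)^{-1}S.
\]
The function $S$ is analytic and invertible at $0$, and $\Xh$ and $\Yh$ have full column rank. Thus $T(\lambda)^{-1}$ and $M(\lambda I+M)^{-1}$ have poles of the same order. By \eqref{eq:resolvent}, the principal part of the latter is $\sum_{j\ge1}(-1)^{j-1}\lambda^{-j}\Mn^j$, which has order $\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lc}]
Let $T$ have size $k\times k$.

\emph{Step (i).} Put $G_0:=T$. Given $G_i$, let $Q_i$ be the orthogonal projector onto $\ker(G_i(0))$. If $Q_i\ne0$, set
\begin{equation}\label{eq:deflate}
G_{i+1}(\lambda):=G_i(\lambda)\,(I-Q_i+\lambda^{-1}Q_i).
\end{equation}
This function is analytic at $0$, since $G_i(0)Q_i=0$. Also, $|G_{i+1}|=\lambda^{-\rank(Q_i)}|G_i|$. The order of the zero of the determinant decreases at each step, so the process ends with a function $G$ for which $G(0)$ is non-singular. The sum of the ranks of the $Q_i$ is the order of the zero of $|T|$, and
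\begin{equation}\label{eq:G0}
|G(0)|=\lc|T(\lambda)|.
\end{equation}
We have $G=T\Theta$, where $\Theta$ is the ordered product of the factors $I-Q_i+\lambda^{-1}Q_i$. Thus $\Theta$ is a polynomial in $\lambda^{-1}$, it is unitary for $|\lambda|=1$, and $\Theta(1)=I$. Its inverse is a polynomial in $\lambda$. Since $\Theta=T^{-1}G$ near $0$, the degree of $\Theta$ in $\lambda^{-1}$ is at most $s$.

\emph{Step (ii).} Let $\mathcal{P}_\ell$ be the space of functions $v(\lambda)=\sum_{j=0}^\ell v_j\lambda^{-j}$ with $v_j\in\C^k$, equipped with the inner product
\[
\langle v,w\rangle:=\sum_{j=0}^{\ell}w_j^*v_j=\frac1{2\pi}\int_0^{2\pi}w(e^{\mathrm{i}\theta})^*v(e^{\mathrm{i}\theta})\,d\theta .
\]
Let $\mathcal{L}_\ell$ be the subspace of those $v$ for which $Tv$ is analytic at $0$. For $0\le i\le\ell$, the coefficient of $\lambda^{-i}$ in $Tv$ is $\sum_{j=i}^\ell T_{j-i}v_j$. In coordinates, therefore, $\mathcal{L}_\ell=\C^k\oplus\ker(\TT_\ell)$, and the orthogonal projector onto $\mathcal{L}_\ell$ is $\diag(I,\Pi_\ell)$.

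For $u\in\C^k$, let $e_u:=(1+\lambda^{-1}+\dots+\lambda^{-\ell})u$, and let $w_u$ be the orthogonal projection of $e_u$ onto $\mathcal{L}_\ell$. By the definition of the inner product and by \eqref{eq:Gamma},
\begin{equation}\label{eq:reproduce}
\langle e_u,v\rangle=v(1)^*u\quad\text{for }v\in\mathcal{P}_\ell,\qquad (Tw_u)(0)=\Gamma_\ell u .
\end{equation}

\emph{Step (iii).} Suppose that $\Gamma_\ell$ is non-singular. Define the matrix function $\Omega$ by $\Omega u=w_u$. By \eqref{eq:reproduce}, $T\Omega$ is analytic and invertible at $0$. Hence $T^{-1}=\Omega(T\Omega)^{-1}$ has a pole of order at most $\ell$, that is, $\ell\ge s$. This proves that $|\Gamma_\ell|=0$ for $\ell<s$.

\emph{Step (iv).} Let $\ell\ge s$ and $u,h\in\C^k$. By Step (i), $\Theta h\in\mathcal{L}_\ell$. Since $w_u$ is the projection of $e_u$ onto this space,
\[
\langle w_u,\Theta h\rangle=\langle e_u,\Theta h\rangle=(\Theta(1)h)^*u=h^*u .
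\]
On the other hand, $\Theta^*=\Theta^{-1}$ on the unit circle. So $\langle w_u,\Theta h\rangle$ is the constant coefficient of the Laurent polynomial $h^*\Theta^{-1}w_u$. Near $0$, we have $\Theta^{-1}w_u=G^{-1}Tw_u$, which is analytic and has the value $G(0)^{-1}\Gamma_\ell u$ at $0$. Consequently, $h^*G(0)^{-1}\Gamma_\ell u=h^*u$ for all $h$ and $u$. This means that
\begin{equation}\label{eq:GammaG}
\Gamma_\ell=G(0),
\end{equation}
and \eqref{eq:G0} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step (i).} Suppose first that $\Xh$ and $\Yh$ have full column rank. By Propositions \ref{prop:char} and \ref{prop:lc}, $\Fh$ is non-singular, and $\Gamma_\ell$ is non-singular exactly when $\ell\ge\sigma$. For such $\ell$, taking leading coefficients in \eqref{eq:char} gives
\begin{equation}\label{eq:basiscase}
\pd{\At}\,|\Fh|\,\pd{M}=|\Gamma_\ell|.
\end{equation}

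\emph{Step (ii).} In general, let the columns of $V$ and $U$ be orthonormal bases of $\coim(\Xh)$ and $\coim(\Yh)$, respectively. The pair $(\Xh V,\Yh U)$ is admissible and has full column rank. Mark the matrices formed from it by a superscript $\circ$. Since $\Xh=\Xh VV^*$ and $\Yh=\Yh UU^*$, we have
\[
T_j=UT_j^\circ V^*,\qquad \TT_\ell=(I_\ell\otimes U)\,\TT_\ell^\circ\,(I_\ell\otimes V)^*.
\]
It follows that $(I_\ell\otimes V)^*\Pi_\ell=\Pi_\ell^\circ(I_\ell\otimes V)^*$. Substituting in \eqref{eq:Gamma} and \eqref{eq:moments} gives
\begin{equation}\label{eq:conj}
\Gamma_\ell=U\Gamma_\ell^\circ V^*,\qquad \Fh=U\Fh^\circ V^*.
\end{equation}
Thus $\rank(\Fh)=k$ and $\rank(\Gamma_\ell)=\rank(\Gamma^\circ_\ell)$, so the rank criterion follows from Step (i). Moreover, $\Gamma_\ell\Fh^\dagger=U\Gamma_\ell^\circ(\Fh^\circ)^{-1}U^*$. For $\ell\ge\sigma$, its pseudo-determinant is $|\Gamma^\circ_\ell|/|\Fh^\circ|$, which equals $\pd{\At}\pd{M}$ by \eqref{eq:basiscase}.
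\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ratio}]
(a) With $U$ and $V$ as in \eqref{eq:conj}, the hypothesis reads $\ker(V^*)\cap\im(U)=\{0\}$. Hence the $k\times k$ matrix $V^*U$ is non-singular, and
\[
\pd{\Gamma_\ell}=|\Gamma^\circ_\ell|\,|V^*U|,\qquad \pd{\Fh}=|\Fh^\circ|\,|V^*U|.
\]
Dividing and using \eqref{eq:basiscase} gives \eqref{eq:ratio}. Part (b) follows from \eqref{eq:basiscase} and Lemma \ref{lem:basic}(c). For (c), take $X=Y=0$, so that $M=A^\dagger$. The pair $(L,K)$ is then admissible with $\Fh=I$, and \eqref{eq:basiscase} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:EP}]
We may assume $A\ne0$. Let $A=U\Lambda V^*$ be a compact singular value decomposition. Take $X=Y=I$, so that $M=0$, $\ind(M)=1$, and $\pd{M}=1$. Let $Z$ be such that $Z$, $U^*ZU$, and $U^*ZV$ are non-singular. Such matrices are dense in $\C^{n\times n}$. The matrices $\Xh=I$ and $\Yh=Z^*$ span the kernel and cokernel of $M$. They satisfy (H3), because $\ker(U^*)\cap\im(ZU)=\{0\}$. Identity \eqref{eq:AS} now gives
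\[
|U^*ZU|=\pd{A}\,|\Lambda|^{-1}\,|U^*ZV|.
\]
By continuity, this holds for all $Z$. If $A$ is not EP, there is a vector $u\in\im(U)\setminus\im(V)$, and we can choose $Z$ with $Zu=0$ and $ZV=U$. The left-hand side is then zero and the right-hand side is not, a contradiction.
\end{proof}

\subsection{Proofs of Section \ref{sec:cost}}

\begin{lemma}\label{lem:proportional}
Let $\mathcal{U},\mathcal{V}\subseteq\C^n$ be subspaces, and let $R,S\in\C^{n\times n}$. Suppose that $b^*Ra=0$ implies $b^*Sa=0$ for $a\in\mathcal{U}$ and $b\in\mathcal{V}$. Then there is $\gamma\in\C$ such that $b^*(S-\gamma R)a=0$ for all $a\in\mathcal{U}$ and $b\in\mathcal{V}$.
\end{lemma}

\begin{proof}
Let $f$ and $g$ be the restrictions of $P_{\mathcal{V}}R$ and $P_{\mathcal{V}}S$ to $\mathcal{U}$. The hypothesis says that $g(a)$ is a multiple of $f(a)$ for every $a$. In particular, $\ker(f)\subseteq\ker(g)$, so $g=h\circ f$ for a linear map $h$ on $\im(f)$. Every non-zero vector of $\im(f)$ is an eigenvector of $h$, so $h$ is scalar.
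\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}]
(a) Let $Z_i$ be the value of $Z$ after $i$ passes, and apply the deflation \eqref{eq:deflate} to $T(\lambda)=\Yh^*(I+\lambda A)^{-1}\Xh$. We claim that $G_i(\lambda)=\Yh^*(I+\lambda A)^{-1}Z_i$. This holds for $i=0$. If it holds for $i$, then $Q_i=VV^*$ and $\Yh^*Z_iQ_i=0$. Therefore
\[
\lambda^{-1}G_i(\lambda)Q_i=\lambda^{-1}\Yh^*\big((I+\lambda A)^{-1}-I\big)Z_iQ_i=-\Yh^*(I+\lambda A)^{-1}AZ_iQ_i .
\]
Since $Z_{i+1}=Z_i(I-Q_i)-AZ_iQ_i$, the claim holds for $i+1$. By \eqref{eq:GammaG}, the loop ends with $\Yh^*Z=\Gamma_\sigma$, so the output is correct by \eqref{eq:regular}. The number of queries is $\sum_i\rank(Q_i)$. This is the order of the zero of $|T|$, which is $\nu$ by Proposition \ref{prop:char}.

For the second procedure, note that the base data determine $\ker(M)$ and $\im(M)$ by Lemma \ref{lem:basic}. Each product $Mw=A^\dagger w-(A^\dagger X)F^{-1}(Y^*A^\dagger)w$ costs one query. Apply $M$ to a basis of a complement of $\im(M)\cap\ker(M)$ in $\im(M)$. This takes $\rank(M^2)$ queries and determines the restriction of $M$ to $\im(M)$, whose pseudo-determinant is $\pd{M}$.

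(b) Suppose a correct procedure makes $m<\min\{\nu,\rank(M^2)\}$ queries on $(A,X,Y)$. We construct a regular triple with the same base data and the same answers, but with a different pseudo-determinant.

\emph{Step (i).} Consider vectors $a\in\im(AM)$ and $b\in\coim(MA)$. They lie in $\im(A)$ and $\im(A^*)$, respectively. From $A^\dagger AM=M=MAA^\dagger$ and $MAM=M$, we obtain
\begin{equation}\label{eq:ab}
A^\dagger a=Ma,\qquad b^*A^\dagger=b^*M .
\end{equation}
For each query that was made, we impose one condition on $a$ or $b$:
\[
\begin{array}{c|cccc}
\text{query}&Aw&A^*w&A^\dagger w&(A^\dagger)^*w\\\hline
\text{condition}&b^*w=0&w^*a=0&b^*Mw=0&w^*Ma=0
\end{array}
\]
These conditions define subspaces $\mathcal{U}\subseteq\im(AM)$ and $\mathcal{V}\subseteq\coim(MA)$ whose codimensions add up to at most $m$.

Call a matrix $S$ \emph{null} if $b^*Sa=0$ for all $a\in\mathcal{U}$ and $b\in\mathcal{V}$. Any linear combination $S$ of $\Mc$, $\Mn$, and $\Mn^2$ satisfies $(MA)S(AM)=S$. For such an $S$, the form $b^*Sa$ on $\coim(MA)\times\im(AM)$ has rank equal to $\rank(S)$. Restricting the form to $\mathcal{V}\times\mathcal{U}$ lowers its rank by at most $m$. Hence, if such an $S$ is null, then $\rank(S)\le m$.

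\emph{Step (ii).} We show that there are $a\in\mathcal{U}$ and $b\in\mathcal{V}$ with
\begin{equation}\label{eq:choice}
b^*Ma=0,\qquad (b^*\Mc a,\ b^*\Mn^2a)\ne(0,0).
\end{equation}
Otherwise, Lemma \ref{lem:proportional} provides $\gamma_1$ and $\gamma_2$ such that $\Mc-\gamma_1M$ and $\Mn^2-\gamma_2M$ are null. If $\gamma_1\ne0$, then $\Mc-\gamma_1M=(1-\gamma_1)\Mc-\gamma_1\Mn$ has rank at least $\nu>m$, contrary to Step (i). Thus $\Mc$ is null, and so is $\Mn^2-\gamma_2\Mn=\Mn(\Mn-\gamma_2I)$. If $\gamma_2\ne0$, this matrix has rank $\nu>m$, which is again impossible. Hence $\Mn^2$ is null. But then $\Mc+\Mn^2$ is null, although its rank is $\rank(\Mc)+\rank(\Mn^2)=\rank(M^2)>m$. This contradiction proves \eqref{eq:choice}.

\emph{Step (iii).} For $t\in\C$, put $A_t:=A+t\,ab^*$. By \eqref{eq:ab} and \eqref{eq:choice}, $b^*A^\dagger a=0$. The factors in parentheses in
\[
A_t=(I+t\,ab^*A^\dagger)A=A(I+tA^\dagger ab^*)
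\]
are therefore non-singular, so $A_t$ has the same kernel and image as $A$. We keep the same $\W$, $K$, and $L$. The matrix $R:=A^\dagger-tA^\dagger ab^*A^\dagger$ satisfies $A_tR=AA^\dagger$ and $RA_t=A^\dagger A$. It follows that $A_tRA_t=A_t$ and $RA_tR=R$, so all four Penrose equations hold. Hence
\[
A_t^\dagger=A^\dagger-t\,Mab^*M .
\]

Since $F$ is non-singular, $MX=0$ and $Y^*M=0$. Thus $A_t^\dagger X=A^\dagger X$ and $Y^*A_t^\dagger=Y^*A^\dagger$, and $(A_t,X,Y)$ is regular with the same $F$. Also, $L^*a=0$ gives $b^*\At^\dagger a=b^*A^\dagger a=0$. The determinant lemma on $\W$ then gives $\pd{\At+t\,ab^*}=\pd{\At}$. So the two triples have the same base data. By the conditions of Step (i), they also give the same answer to each of the $m$ queries. The procedure therefore makes the same queries, and returns the same value, on both.

\emph{Step (iv).} The matrix \eqref{eq:M} of the new triple is $M_t=M-t\,Mab^*M$. By the determinant lemma,
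\[
|\lambda I+M_t|=|\lambda I+M|\,\big(1-t\varphi(\lambda)\big),\qquad \varphi(\lambda):=b^*M^2(\lambda I+M)^{-1}a .
\]
By \eqref{eq:resolvent}, the coefficients of $\lambda^0$ and $\lambda^{-1}$ in $\varphi$ are $b^*\Mc a$ and $b^*\Mn^2a$. By \eqref{eq:choice}, the leading term of $\varphi$ is thus $c\lambda^{-j}$ with $c\ne0$ and $j\ge0$. Take $t=2/c$. Then $\lc(1-t\varphi)$ equals $-1$ if $j=0$, and $-2$ if $j>0$. In both cases, \eqref{eq:lc} gives $\pd{M_t}\ne\pd{M}$. This contradicts the correctness of the procedure.

(c) The condition in (c) says that $\min\{\nu,\rank(M^2)\}=0$. If it holds, one of the procedures in (a) makes no query, and so returns the same value for every regular triple with the same base data. If it fails, the construction in (b) with $m=0$ gives a regular triple with the same base data and a different pseudo-determinant.
\end{proof}

\end{document}
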